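\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[body={6.5in,8in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\head}[1]{\par\vspace{1em}\noindent\textbf{#1}\quad}

\title{One Inequality for the Robustness of Average Partial-Label Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{partial-label learning} (PLL), each training instance comes with a set of candidate labels, and the \emph{average partial-label} (APL) loss is the mean of a multi-class loss over that set.
Lv \textit{et al.} stated the robustness of bounded APL losses in four theorems and three corollaries, which cover five ways of generating the candidates.
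We derive all seven from one inequality.
The idea is to \emph{round the weight of every wrong label up to the largest such weight}.
Symmetric and bounded losses, and uniform and non-uniform processes, are then handled by the same computation.
In the non-uniform case it also gives a smaller constant, which is sharp, and a bound on the clean risk.
The four theorems need a condition on the loss that their wording leaves out and that all bounded losses listed by Lv \textit{et al.} satisfy.
We identify the condition exactly, and show that our proof applies to every loss for which those theorems are true.
\end{abstract}

\section{Introduction}

An annotator who cannot name the class of an instance can often narrow it down to a few candidates.
Such a set is a \emph{partial label} (PL), and learning a classifier from PLs is \emph{partial-label learning} (PLL).
A learner may try to single out the true candidate \cite{jin}, or may give all candidates the same weight \cite{hullermeier,cour}.
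The most direct form of the second approach is the \emph{average partial-label} (APL) loss.

The main result of Lv \textit{et al.} \cite{lv} is that the APL loss is robust when the underlying loss is bounded and the true label dominates.
Suppose that the sum of the losses over all classes lies in $[C_1,C_2]$.
If the optimal clean risk is zero, they bound the excess \emph{PLL} risk of the clean optimum by a multiple of $C_2-C_1$.
If the PLs are generated uniformly, they bound the excess \emph{clean} risk of the PLL optimum by another multiple of $C_2-C_1$.
If $C_1=C_2$, the two optima coincide in both situations.

\head{Rounding up the wrong labels}
The APL loss gives each label an expected weight.
When all wrong labels have the same weight, their losses enter only through their sum, which is known up to $C_2-C_1$ once the loss of the true label is known.
This is the familiar computation for uniform label noise \cite{ghosh}.
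For unequal weights, the proofs known to us switch to a second argument.
We observe that the second argument is unnecessary.
Each wrong label contributes its weight times a \emph{nonnegative} quantity, the distance of its loss from the upper bound.
We may therefore raise all these weights to the largest of them and finish as in the uniform case.

\head{Contributions}
\begin{itemize}
\item We bound a weighted sum of the two excess risks (Theorem~\ref{thm:main}). The proof rests on one displayed estimate and uses no outside result. Theorems 1, 3, 5, 7 and Corollaries 2, 4, 6 of \cite{lv} follow by dropping one of two nonnegative terms.
\item For non-uniform processes, the constant improves from the weight of the true label to the weight of the strongest wrong label, and we also bound the clean risk.
\item We show that the four theorems of \cite{lv} fail if ``any bounded loss'' is taken literally, and that our argument covers exactly the losses for which they hold (Theorem~\ref{thm:exact}).
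\end{itemize}

\head{Paper organization}
Section~\ref{sec:related} compares our argument with earlier ones.
Sections~\ref{sec:pre} and~\ref{sec:method} fix the setting, Section~\ref{sec:result} states the results, and Section~\ref{sec:conclu} concludes.
The appendix contains the proofs.
The estimation error bound \cite[Theorem 8]{lv} is a separate result, which we do not revisit.

\section{Related Work}\label{sec:related}

This section describes the results we build on and the step in which our proof departs from them.

\head{Provable PLL}
Cour \textit{et al.} \cite{cour} and Liu and Dietterich \cite{liu} measure the difficulty of PLL by the \emph{ambiguity degree}, the largest probability with which one wrong label accompanies the true one.
Our constant $b_y$ is a weighted relative of it.
Feng \textit{et al.} \cite{feng} gave consistent methods for uniformly sampled PLs.
The APL loss, the five processes and the label weights used below are taken from Lv \textit{et al.} \cite{lv}, who also noted that some of their conditions agree with conditions for label noise.

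\head{Robust losses for noisy labels}
The closest proofs, and the shortest we know, are those of Ghosh \textit{et al.} \cite{ghosh} for symmetric losses.
For uniform noise, their Theorem 1 uses the constant sum to eliminate the losses of the \emph{wrong} labels.
Their Theorem 2 repeats this with an instance-dependent noise rate, still spread equally over the wrong labels.
For class-conditional noise, their Theorem 3 instead eliminates the loss of the \emph{true} label.
The clean risk then disappears from the formula and is recovered by an analysis of the equality case.
Zhang and Sabuncu \cite{zhang} carried the uniform and class-conditional results over to the generalized cross entropy, and Englesson and Azizpour \cite{englesson} to losses with a bounded sum, again as separate theorems.

Wang \textit{et al.} \cite[Theorem 2]{wang} bound the excess clean risk under non-uniform noise.
For the losses they consider, and in our notation, their bound is $(1+\bar a/\mu)(C_2-C_1)$, where ours is $(\bar b/\mu)(C_2-C_1)$ with $\bar b<\bar a$.
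Zhou \textit{et al.} \cite{zhou} use the ratio of the two largest weights to decide when a weighted loss is minimized at a one-hot vector.

\head{What is simplified}
Our computation in the uniform case is that of \cite{ghosh,zhang}, and condition~\eqref{eq:cap} below is the bounded-loss form of a hypothesis of \cite[Theorem 3]{ghosh}.
What we add is the rounding step.
It removes the second decomposition and the analysis of equality, and it keeps the clean risk in the formula, so that no further argument is needed to bound it.
The text of \cite{lv} that we worked from does not include its appendix.
We therefore take the statements from its main text and compare proofs with \cite{ghosh}.

\section{Preliminaries}\label{sec:pre}

We recall the learning problem and the quantities to be bounded.

\subsection{Problem Setup}

Let $\X$ be the feature space and $\Y=\{1,\ldots,k\}$, $k\ge2$, the label space.
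A PL is a nonempty proper subset $s\subset\Y$.
A pair $(\x,y)$ is drawn from the clean distribution, and then $s$ is drawn from a \emph{generation process} $p(s|\x,y)=p(s|y)$.
The process is \emph{noise-free} if $y\in s$ always, and \emph{noisy} otherwise.

A classifier is a measurable map $f$ from $\X$ to a set of predictions, such as the probability simplex, whose vertices we write as $\boldsymbol e^i$.
A loss is a measurable function $\ell(u,i)\ge0$ of a prediction $u$ and a label $i$.
The clean risk and the PLL risk under the APL loss are
\[
\R(f)=\EE\,\ell(f(\x),y),\qquad
\tilde\R(f)=\EE\,\frac1{|s|}\sum_{i\in s}\ell(f(\x),i).
\]

\subsection{Robustness}

Let $\F$ be the class of all classifiers; Theorem~\ref{thm:main} and its corollaries hold equally for any subclass.
Write $\R^*=\inf_\F\R$ and $\tilde\R^*=\inf_\F\tilde\R$.
As in \cite{lv}, we assume that $\R^*$ is attained.
We let $f^*$ denote any minimizer of $\R$, and $\tilde f^*$ any minimizer of $\tilde\R$ when there is one.
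Robustness is measured by the two excess risks
\[
\tilde\R(f^*)-\tilde\R^*\ge0
\qquad\text{and}\qquad
\R(\tilde f^*)-\R^*\ge0 .
\]
Minimizers need not be unique, so we state the conclusion $\tilde f^*=f^*$ of \cite{lv} as equality of the two sets of minimizers.

\section{Methodology}\label{sec:method}

We describe the losses, and then reduce every generation process to a $k\times k$ matrix of weights.

\subsection{Bounded Losses}

\begin{definition}[\cite{lv}]\label{def:bounded}
A loss is \emph{bounded}, with constants $U,C_1,C_2$, if every prediction $u$ satisfies
\[
0\le\ell(u,i)\le U\quad(i\in\Y),\qquad C_1\le\sum_{i\in\Y}\ell(u,i)\le C_2 .
\]
It is \emph{symmetric} if $C_1=C_2$.
\end{definition}

For non-uniform processes we use the relation
\begin{equation}\label{eq:cap}
(k-1)U\le C_2 .
\end{equation}
All five bounded losses in \cite[Table 1]{lv} satisfy it with equality.
There, $U=2$ for the mean absolute and mean square errors, $U=1/q$ for the generalized cross entropy, and $U=\log\tau+1$ for the partially Huberised cross entropy; the reverse cross entropy is a multiple of the mean absolute error.
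Any other bounded loss satisfies \eqref{eq:cap} once $C_2$ is taken large enough.
Section~\ref{sec:exact} settles what happens for smaller $C_2$.

\subsection{Label Weights}

Draw a label $z$ uniformly from $s$.
Its conditional probabilities are the weights called $d(i)$ in \cite[Theorem 5]{lv}:
\[
w_{yi}=p(z=i\,|\,y)=\sum_{s\ni i}\frac{p(s|y)}{|s|}.
\]
Conditioning first on $(\x,s)$ and then on $(\x,y)$ gives
\begin{equation}\label{eq:weights}
\tilde\R(f)=\EE\,\ell(f(\x),z)=\EE\sum_{i\in\Y}w_{yi}\,\ell(f(\x),i).
\end{equation}
We need only the weights of the true label and of the strongest wrong label:
\[
a_y=w_{yy},\qquad b_y=\max_{i\ne y}w_{yi},\qquad
\bar a=\EE\,a_y,\qquad \bar b=\EE\,b_y,\qquad \mu=\min_y\,(a_y-b_y).
\]

\begin{definition}
A process is \emph{dominated} if $\mu>0$.
It is \emph{uniform} if there are constants $A,A'$ with $w_{yy}=A$ and $w_{yi}=A'$ for all $y$ and all $i\ne y$.
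\end{definition}

The constants in the four theorems of \cite{lv} depend on $y$.
We read them as averaged over $y$, which is stronger than taking their maximum.

\subsection{Data Generation Processes}

The five processes of \cite{lv} are as follows. The first two are noise-free.
\begin{itemize}
\item \textbf{Filtered sampling.} Here $p(s|y)=\eta^y_s$ is any distribution on the PLs that contain $y$. In the Uniform version each has probability $1/N$, where $N=2^{k-1}-1$.
\item \textbf{Flipping.} Each $i\ne y$ joins $y$ independently with probability $\eta^y_i<1$. The outcome is conditioned on $s\ne\Y$, which contributes the factor $M=1/(1-\prod_{i\ne y}\eta^y_i)$. In the Uniform version $\eta^y_i=\eta$.
\item \textbf{Global sampling.} Here $p(s|y)$ is arbitrary. In the Uniform version it is $(1-\gamma)/N$ if $y\in s$, and $\gamma/N$ otherwise.
\item \textbf{Confusing.} The label $y$ becomes $j$ with probability $T_{yj}$, and a noise-free \emph{base process} is applied to $j$.
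\item \textbf{Destructing.} A noise-free base process produces $s$, which is replaced by its complement with probability $\gamma_s$.
\end{itemize}

\section{Theoretical Results}\label{sec:result}

We first state the inequality, which sees the process only through its weights, and then read off the results of \cite{lv}.

\subsection{Robustness to General PLs}

\begin{theorem}\label{thm:main}
Let the loss be bounded and the process dominated. Suppose that either
\begin{itemize}
\item[(U)] the process is uniform, or
\item[(S)] $\R^*=0$ and \eqref{eq:cap} holds.
\end{itemize}
Then every $f\in\F$ satisfies
\begin{equation}\label{eq:main}
\big[\tilde\R(f^*)-\tilde\R(f)\big]+\mu\big[\R(f)-\R^*\big]\le\bar b\,(C_2-C_1).
\end{equation}
In particular,

(1) for a symmetric loss, $\R$ and $\tilde\R$ have the same minimizers;

(2) for a bounded loss,
\[
0\le\tilde\R(f^*)-\tilde\R^*\le\bar b\,(C_2-C_1)\le\bar a\,(C_2-C_1),
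\qquad
0\le\R(\tilde f^*)-\R^*\le\frac{\bar b\,(C_2-C_1)}{\mu}.
\]
\end{theorem}

The bound $\bar a\,(C_2-C_1)$ is that of the four theorems of \cite{lv}.
Under (U), the last bound equals $A'(C_2-C_1)/(A-A')$, which is that of their three corollaries.
Case (U) assumes neither $\R^*=0$ nor \eqref{eq:cap}.
It remains to check which processes are dominated and which are uniform.

\subsection{Robustness to Noise-Free PLs}

\begin{corollary}\label{cor:free}
Let the loss be bounded. Consider the Flipping process, or the Filtered sampling process with $\sum_{s\ni i}\eta^y_s<1$ for all $i\ne y$.
Conclusions (1) and (2) hold under (S), with $a_y=\sum_{j=1}^{k-1}\frac1j\sum_{|s|=j}p(s|y)$.
For the Uniform versions of the two processes, they hold without (S).
\end{corollary}

This gives Theorems 1 and 3 and Corollaries 2 and 4 of \cite{lv}.
Our $a_y$ is the constant $A$ of their Theorem 1 and the constant $MA$ of their Theorem 3.

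\subsection{Robustness to Noisy PLs}

\begin{corollary}\label{cor:noisy}
Let the loss be bounded. For a dominated Global sampling, Confusing or Destructing process, conclusions (1) and (2) hold under (S).
For the Uniform global sampling process with $\gamma<1/2$, they hold without (S).

Suppose further that the base process is the Uniform filtered sampling or Uniform flipping process.
\begin{itemize}
\item The Confusing process is dominated if and only if $T_{yy}>T_{yi}$ for all $i\ne y$. If $T_{yi}=\gamma/(k-1)$ for all $i\ne y$, with $\gamma<(k-1)/k$, then (S) is not needed.
\item The Destructing process is dominated if $\gamma_s<1/k$ for all $s$. If in addition $\gamma_s$ is constant, then (S) is not needed.
\end{itemize}
\end{corollary}

This gives Theorems 5 and 7 and Corollary 6 of \cite{lv}, together with the noise thresholds discussed after their Theorem 7.
Their domination relations are the condition $\mu>0$, and their $d(y)$ is our $a_y$.

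\subsection{The Exact Class of Losses}\label{sec:exact}

Definition~\ref{def:bounded} alone is not enough for non-uniform processes.
On the simplex with $k=3$, consider
\[
\ell(u,i)=(1-u_i)^2+2\prod_{j\ne i}u_j .
\]
The three losses add up to $1+(u_1+u_2+u_3)^2=2$, so $\ell$ is symmetric.
It also has the values $\ell(\boldsymbol e^i,i)=0$ and $\ell(\boldsymbol e^i,j)=C_2/(k-1)$ for $j\ne i$.
Let $y=1$ always, and let $s$ be $\{1\}$ or $\{1,2\}$ with equal probability.
This is a Flipping process with weights $(\frac34,\frac14,0)$.
The clean optimum $\boldsymbol e^1$ has clean risk $0$ and PLL risk $\frac14$.
The prediction $(\frac34,\frac14,0)$ has the smaller PLL risk $\frac34\cdot\frac1{16}+\frac14\cdot\frac9{16}=\frac3{16}$.
Thus (1) and (2) both fail.

The next theorem shows that our argument loses no generality.
It is not used in the proofs of the preceding results.

\begin{theorem}\label{thm:exact}
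For a bounded loss with constants $C_1,C_2$, the following are equivalent. In (b) and (c), the clean distribution and $f^*$ range over all choices with $\R(f^*)=0$.
\begin{itemize}
\item[(a)] Whenever $\ell(u,y)=0$ and $y\in t\subseteq\Y$, every prediction $v$ satisfies $\sum_{i\in t}[\ell(u,i)-\ell(v,i)]\le C_2-C_1$.
\item[(b)] Inequality \eqref{eq:main} holds for every $f$ and every dominated process.
\item[(c)] $\tilde\R(f^*)-\tilde\R^*\le\bar a\,(C_2-C_1)$ for every Flipping process.
\end{itemize}
\end{theorem}

A Flipping process is a dominated instance of each of the other four processes.
Hence, if any one of the four theorems of \cite{lv} is true for a given loss, then (c) holds, and \eqref{eq:main} yields all four for that loss.

\head{Remarks}
Two further points are verified in Appendix~\ref{app:remarks}.
\begin{itemize}
\item The constant $\bar b$ is sharp. With $\ell(u,i)=\max\{0,1-2u_i\}$ and deterministic labels, the bound $\tilde\R(f^*)-\tilde\R^*\le\bar b\,(C_2-C_1)$ is attained for every dominated process.
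\item One may also read $\tilde f^*=f^*$ as saying only that the predicted labels agree. For a classification-calibrated loss, a dominated process and $\R^*=0$, this follows from \eqref{eq:weights} with no further condition on the loss.
\end{itemize}

\section{Conclusion}\label{sec:conclu}

After the weights of the wrong labels are rounded up to their maximum, the computation for uniform noise proves the robustness of APL losses under all five generation processes.
The resulting inequality controls both excess risks at once, has a sharp constant, and holds for every loss for which the robustness theorems of \cite{lv} are valid.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $(\x,y)$ and write $\ell_i=\ell(f(\x),i)$ and $\ell^*_i=\ell(f^*(\x),i)$.
Under (S) we may assume $\ell^*_y=0$, since this holds almost surely.
For $i\ne y$, put $m_i=\ell^*_i$ under (U) and $m_i=U$ under (S).
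Then
\begin{equation}\label{eq:key}
\sum_{i\ne y}w_{yi}(\ell^*_i-\ell_i)
\;\le\; b_y\sum_{i\ne y}(m_i-\ell_i)
\;\le\; b_y\big[(C_2-\ell^*_y)-(C_1-\ell_y)\big].
\end{equation}
The first inequality holds term by term.
Under (U) it is an equality, and under (S) it follows from $\ell^*_i\le U$, $U-\ell_i\ge0$ and $0\le w_{yi}\le b_y$.
The second uses $\sum_{i\ne y}\ell_i\ge C_1-\ell_y$ and $\sum_{i\ne y}m_i\le C_2-\ell^*_y$.
These are Definition~\ref{def:bounded}, except that under (S) the latter is \eqref{eq:cap}.

Add $a_y(\ell^*_y-\ell_y)$ to both ends of \eqref{eq:key} and take expectations.
By \eqref{eq:weights},
\[
\tilde\R(f^*)-\tilde\R(f)\le\bar b\,(C_2-C_1)-\EE\big[(a_y-b_y)(\ell_y-\ell^*_y)\big].
\]
The last expectation is at least $\mu[\R(f)-\R^*]$, because $a_y-b_y=\mu$ under (U) and $\ell_y-\ell^*_y\ge0$ under (S).
This proves \eqref{eq:main}.

The second bracket in \eqref{eq:main} is nonnegative.
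Dropping it and taking the supremum over $f$ gives the first bound in (2), where $\bar b\le\bar a$ by domination.
For $f=\tilde f^*$ the first bracket is nonnegative, and dropping it gives the second bound.
When $C_1=C_2$, the two bounds say that every minimizer of either risk minimizes the other, which is (1). \qed

\subsection{Proofs of Corollaries~\ref{cor:free} and~\ref{cor:noisy}}

We check the hypotheses of Theorem~\ref{thm:main} and identify the constants.

\head{Noise-free processes}
Since $y\in s$, we have $a_y=\EE[1/|s|\mid y]$, which is the stated formula, and
\[
w_{yy}-w_{yi}=\EE\big[\II(i\notin s)/|s|\;\big|\;y\big].
\]
So the process is dominated exactly when each wrong label is absent with positive probability.
For Filtered sampling this is the assumption.
For Flipping and for Uniform filtered sampling it holds because $p(\{y\}|y)>0$.

\head{The Uniform versions}
Suppose that $p(s|y)=\alpha_{|s|}$ for $y\in s$ and $p(s|y)=\beta_{|s|}$ for $y\notin s$.
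Grouping the sets by size shows that the process is uniform, with
\[
A=\sum_{j=1}^{k-1}\frac{\alpha_j}{j}\binom{k-1}{j-1},\qquad
A'=\sum_{j=2}^{k-1}\frac{\alpha_j}{j}\binom{k-2}{j-2}+\sum_{j=1}^{k-1}\frac{\beta_j}{j}\binom{k-2}{j-1}.
\]
The three Uniform versions have $(\alpha_j,\beta_j)$ equal to
\[
(1/N,\;0),\qquad \big(M\eta^{j-1}(1-\eta)^{k-j},\;0\big),\qquad \big((1-\gamma)/N,\;\gamma/N\big).
\]
These give the constants of Corollaries 2, 4 and 6 of \cite{lv}, apart from the common factor $M$ in the second case, which cancels in $A'/(A-A')$.
In the third case Pascal's rule gives $A-A'=\frac{1-2\gamma}{N}\sum_{j=1}^{k-1}\frac1j\binom{k-2}{j-1}$, which is positive for $\gamma<1/2$.

Corollary~\ref{cor:free} and the first paragraph of Corollary~\ref{cor:noisy} now follow from Theorem~\ref{thm:main}.

\head{Confusing process}
If the base process has weights $A>A'$, then $w_{yi}=A'+(A-A')T_{yi}$ for all $y,i$.
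So domination means $T_{yy}>T_{yi}$ for $i\ne y$.
If $T_{yi}=\gamma/(k-1)$ for $i\ne y$, the process is uniform, and domination reads $\gamma<(k-1)/k$.

\head{Destructing process}
Fix $i\ne y$ and condition on the set $s\ni y$ produced by the base process.
If $i\in s$, then $z=y$ and $z=i$ are equally likely.
If $i\notin s$, which has positive probability, their probabilities are
\[
\frac{1-\gamma_s}{|s|}>\frac1k
\qquad\text{and}\qquad
\frac{\gamma_s}{k-|s|}<\frac1k .
\]
Hence the process is dominated.
If $\gamma_s$ is constant, the probability of an output set depends only on its size and on whether it contains $y$, so the process is uniform. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

(a)$\Rightarrow$(b).
Follow case (S) of Appendix~\ref{app:main} with $m_i=\max\{\ell^*_i,\ell_i\}$ in place of $U$.
The first inequality of \eqref{eq:key} again holds term by term.
The second is (a) with $t=\{y\}\cup\{i:\ell^*_i>\ell_i\}$.
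Condition \eqref{eq:cap} was used nowhere else.

(b)$\Rightarrow$(c).
Flipping processes are dominated, and \eqref{eq:main} implies conclusion (2).

(c)$\Rightarrow$(a).
For $t=\Y$, statement (a) follows from Definition~\ref{def:bounded}.
For $t\ne\Y$, let the true label always be $y$, and take the constant classifiers $f^*\equiv u$ and $f\equiv v$.
Put $\eta^y_i=1-\varepsilon$ for $i\in t\setminus\{y\}$ and $\eta^y_i=0$ for $i\notin t$.
By (c), $\tilde\R(f^*)-\tilde\R(f)\le a_y(C_2-C_1)$.
As $\varepsilon\downarrow0$ we have $p(t|y)\to1$, and the inequality becomes
\[
\frac1{|t|}\sum_{i\in t}\big[\ell(u,i)-\ell(v,i)\big]\le\frac{C_2-C_1}{|t|}.
\]
This is (a). \qed

\subsection{Proofs of the Remarks}\label{app:remarks}

The loss $\ell(u,i)=\max\{0,1-2u_i\}$ on the simplex lies between $1-2u_i$ and $1-u_i$.
It is therefore bounded with $U=1$, $C_1=k-2$ and $C_2=k-1$, and it satisfies \eqref{eq:cap}.
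Let $y$ be a function of $\x$, and let $j\ne y$ be a label with $w_{yj}=b_y$.
Take $f^*(\x)=\boldsymbol e^y$ and $f(\x)=(\boldsymbol e^y+\boldsymbol e^j)/2$.
Their losses differ only at $j$, where they are $1$ and $0$.
Hence $\tilde\R(f^*)-\tilde\R(f)=\bar b=\bar b\,(C_2-C_1)$.

For the second remark, calibration means that, under every distribution, each minimizer of the $\ell$-risk almost surely predicts a most probable label.
Applied to a point mass, it shows that $\ell(u,y)=0$ forces $u$ to predict $y$.
So if $\R^*=0$, then $y$ is almost surely the label predicted by $f^*(\x)$.
The distribution of $z$ given $\x$ is then $(w_{yi})_{i\in\Y}$, whose only mode is $y$.
By \eqref{eq:weights}, $\tilde f^*$ minimizes the $\ell$-risk for the pair $(\x,z)$, so it too predicts $y$ almost surely. \qed

\end{document}
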